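# COUNTING THE ZEROS OF LASSO-TYPE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper asks how many of the zero coefficients a Lasso-type estimator with exponent $\gamma<1$ finds at a given penalty weight $\lambda$, when the design is ill-conditioned. One more is found each time $\lambda^{1/\gamma}$ passes a singular value of the residualized irrelevant covariates. These singular values determine the distribution function of the count up to constant factors, and they give the rate of convergence. Reweighting can improve the least-squares rate $b_n$ to $\min(n^{1/2},b_n^{2/\gamma})$, and in general no further.

## 1. INTRODUCTION

Let
$$Y=X\beta+\epsilon,$$
where $X$ is a fixed $n\times d$ matrix of rank $d$ with rows $x_i'$. The errors are i.i.d. and centered, and the model is scaled to make their variance one. Put $C_n=X'X/n$. Fix $0<\gamma<1$, write $\rho_\gamma(\alpha)=\sum_j|\alpha_j|^\gamma$, and let $\widehat\beta_n$ be any measurable global minimizer of
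$$H_n(\alpha)=|Y-X\alpha|^2+\lambda_n\rho_\gamma(\alpha).$$
This is the bridge estimator of Frank and Friedman (1993), a nonconvex relative of the Lasso (Tibshirani 1996).

Knight and Fu (2000) found its limiting distribution for weights of one critical order. They treated nonsingular designs, and also "nearly singular" ones, in which $C_n$ approaches a singular matrix at a rate $1/a_n$ (see also Knight 2008). Radchenko (2005) increased the weights. For a nonsingular design, he showed that all the zeros of $\beta$ are found exactly when $n^{\gamma/2}\ll\lambda_n\ll n$. In a nearly singular example with $d=2$ and $\gamma=1/2$, his threshold drops to $(n/a_n)^{\gamma/2}$, and crossing it restores the $\sqrt n$-rate.

In both results the zeros arrive together, but at different weights. *In a general design, how many zeros does a given weight find, which ones does it miss, and how much accuracy does it recover?*

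Suppose the first $m$ elements of $\beta$ are zero and the last $k=d-m$ are not, with $m,k\ge1$. Split $\alpha=(\alpha^z,\alpha^*)$ and $X=(X_z,X_*)$ accordingly. Let $\widehat T$ be the support of $\widehat\beta_n^z$, and let $N=|\widehat T|$ be the number of missed zeros. Regress the irrelevant covariates on the relevant ones:
$$M=(X_*'X_*)^{-1}X_*'X_z,\qquad R=X_z-X_*M.$$
Denote the singular values of $R$ by $s_1\ge\dots\ge s_m$, and set $s_0=\infty$, $s_{m+1}=0$. Let $b_n$ be the smallest singular value of $X$, which is the rate of convergence of least squares. Two conditions will be used:

(A) the operator norm of $M$ is at most a constant $K\ge1$;

(B) $b_n\to\infty$ and $\max_{i\le n}x_i'(X'X)^{-1}x_i\to0$.

Condition (A) is assumed throughout. It holds for all the designs mentioned above, and it allows the $s_j$ to be of $m$ different orders. Condition (B) is needed only for limit statements, in which $d$ and $\beta$ are fixed.

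Section 2 contains the main result. For gaussian errors, Theorem 1 determines $\mathbb P\{N\le j\}$ up to constant factors for every $j$, in finite samples and uniformly over designs. Section 3 allows general errors. Theorem 2 shows that, for $\lambda_n\ll b_n^2$, the count settles at $r$ if and only if $s_{r+1}^\gamma\ll\lambda_n\ll s_r^\gamma$, and it describes the estimator in that range. Section 4 derives a new $\sqrt n$-limit for nearly singular designs and finds the best rate that reweighting can guarantee.

Huang, Horowitz and Ma (2008) let the smallest eigenvalue of $C_n$ decay slowly, and Yoshida and Yoshida (2023) allow exact collinearity. Their selection results concern the event $N=0$. Zhang and Zhang (2012) bound the number of false selections from above under restricted invertibility conditions. Chen, Ge, Wang and Ye (2014) bound the support size from above through the norms of $Y$ and of the longest column. I know of no earlier matching bounds for the count in the intermediate range. Two ideas are borrowed below. Subadditivity controls the residuals, as in Zhang and Zhang, and concavity limits the support, as in Chen, Xu and Ye (2010). Unlike some of these papers, the present one makes no claims for growing $d$.

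The symbol $\lesssim$ denotes an inequality up to a factor that depends only on $d$, $\gamma$ and $K$. For positive sequences, $\ll$ means that the ratio tends to zero, and $\asymp$ means equality of orders. Weak convergence is written $\rightsquigarrow$, and the index $n$ is often dropped. Note that $\rho_\gamma$ is subadditive, and that $|w|^\gamma\le\rho_\gamma(w)\le q|w|^\gamma$ on $\mathbb R^q$.

## 2. GENERAL DESIGN

Define
$$\delta_j=(\lambda/s_j^\gamma)^{1/(2-\gamma)},\qquad h=\max\big\{1/b,\ (\lambda/b^2)^{1/(2-\gamma)}\big\},\qquad \beta_{\min}=\min_j|\beta_j^*|.$$
Because $Rw=X(w,-Mw)$, every $s_j$ with $j\le m$ is at least $b$. Hence $\delta_1\le\dots\le\delta_m\le bh$ and $\delta_j/s_j\le h$.

**Theorem 1.** *Suppose the errors are gaussian. There is a constant $c>0$, depending only on $d$, $\gamma$ and $K$, such that if $h\le c\beta_{\min}$, then for $0\le j<m$,*
$$c\prod_{i>j}\min(1,\delta_i)\ \le\ \mathbb P\{N\le j\}\ \le\ c^{-1}\prod_{i>j}\min(1,\delta_i),\tag{1}$$
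$$c\exp(-\delta_{j+1}^2/c)\ \le\ \mathbb P\{N>j\}\ \le\ c^{-1}\exp(-c\,\delta_{j+1}^2).\tag{2}$$

> **Remark.** When the columns of $X$ are orthogonal, the zeros are found independently, the $i$th one when a standard normal variable is smaller in absolute value than a fixed multiple of $\delta_i$. The theorem says that correlation affects the resulting orders only through the singular values. The hypothesis on $h$ holds eventually under the usual consistency conditions $b_n\to\infty$ and $\lambda_n\ll b_n^2$.

The proof needs a form of strict concavity that does not degenerate when some coordinates are tiny.

**Lemma.** *There is a constant $c_1\in(0,1)$, depending only on $m$ and $\gamma$, with the following property. Suppose $u\in\mathbb R^m$ has support $T$, and $w\ne0$ satisfies $|w_{T^c}|\le c_1|w|$. Then $w$ can be multiplied by a positive number so that $|w|\le\sqrt m\,|u|$ and*
$$\rho_\gamma(u+w)+\rho_\gamma(u-w)-2\rho_\gamma(u)\le-c_1|w|^\gamma.$$

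*Proof.* Normalize so that $\max_l|w_l|=1$, and define $\kappa\in(0,1)$ by $4m\kappa^\gamma=2-2^\gamma$. One of the $m$ intervals $[\kappa^{a+1},\kappa^a)$, $0\le a<m$, contains no $|w_l|$. Let $\eta$ be its right endpoint, and call $l$ large if $|w_l|\ge\eta$. If $c_1\sqrt m<\kappa^m$, all large indices lie in $T$. The minimum $t$ of $|u_l/w_l|$ over large $l$ then satisfies $0<t\le|u|$.

Consider the terms $|u_l+tw_l|^\gamma+|u_l-tw_l|^\gamma-2|u_l|^\gamma$. For large $l$ they are nonpositive by concavity, and at an index attaining $t$ the term is at most $-(2-2^\gamma)(t\eta)^\gamma$. For the other $l$ they are at most $2(t\kappa\eta)^\gamma$ by subadditivity. The sum is therefore at most $-\frac12(2-2^\gamma)(t\eta)^\gamma$. Finally, $t\eta\ge\kappa^m|tw|/\sqrt m$. □

*Proof of Theorem 1.* The distribution of the errors is used only where probabilities are computed. The other steps are deterministic and will be reused later.

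*Reduction.* Write the singular value decomposition as $R=\sum_is_iq_iv_i'$, and put
$$\xi_i=q_i'\epsilon,\qquad \zeta=(X_*'X_*)^{-1/2}X_*'\epsilon,\qquad Z=(\xi,\zeta).$$
For gaussian errors, $Z$ is standard normal in $\mathbb R^d$. Let $\widetilde\beta^*$ be the least-squares coefficient of $Y$ on $X_*$, so that $|\widetilde\beta^*-\beta^*|\le|\zeta|/b$. The substitution $\alpha=(u,\theta-Mu)$ gives the orthogonal decomposition $X\alpha=Ru+X_*\theta$. Define
$$\psi(u)=\min_\theta\big[\,|X_*(\theta-\widetilde\beta^*)|^2+\lambda\rho_\gamma(\theta-Mu)\big],\qquad p(u)=\lambda\rho_\gamma(u)+\psi(u)-\psi(0).$$
These functions depend on the errors only through $\zeta$. The vector $\widehat u=\widehat\beta^z$ minimizes
$$F(u)=\sum_{i\le m}(\xi_i-s_iv_i'u)^2+p(u).$$

Set $L=dK$. Subadditivity gives
$$|p(u+w)-p(u)|\le L\lambda|w|^\gamma\quad\text{for all }u,w.\tag{3}$$
Let $e=\xi_i-s_iv_i'\widehat u$. Compare $F$ at $\widehat u$ and at $\widehat u+ev_i/s_i$ to get $e^2\le L\lambda|e/s_i|^\gamma$. Thus, for every $\lambda>0$ and every minimizer,
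$$|\xi_i-s_iv_i'\widehat u|\le L\delta_i,\qquad i\le m.\tag{4}$$
In particular, $|\widehat u|\le|\xi|/b+dLh$.

*Localization.* Let $\tau=\frac12(2L)^{-1/(1-\gamma)}\beta_{\min}$, which is at most $\beta_{\min}/(4L)$. Take $c$ small enough to ensure
$$h\le\tau/(4d^2L).\tag{5}$$
Let $\mathcal D$ be the ball $\{|u|\le\tau\}$, and let $\mathcal G$ be the event $\{|Z|\le b\tau/(4d)\}$. On $\mathcal G$, the bound above gives $|\widehat u|\le\tau/(2d)$.

Suppose only that $|\zeta|\le b\tau/(4d)$. Comparison with $\widetilde\beta^*$ shows that any $\theta$ attaining $\psi(u)$ satisfies $b^2|\theta-\widetilde\beta^*|^2\le d\lambda|\theta-\widetilde\beta^*|^\gamma$, so $|\theta-\widetilde\beta^*|\le dh$. The minimum may therefore be restricted to $|\theta-\beta^*|\le\beta_{\min}/4$. For such $\theta$ and for $u\in\mathcal D$, every coordinate of $\theta-Mu$ stays at least $\beta_{\min}/2$ away from zero. Hence, on $\mathcal D$, the function $\psi$ is an infimum of concave functions with Lipschitz constant $L\lambda(\beta_{\min}/2)^{\gamma-1}=\frac12\lambda\tau^{\gamma-1}$. It is thus concave on $\mathcal D$, and
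$$|\psi(u)-\psi(0)|\le\tfrac12(|u|/\tau)^{1-\gamma}\lambda|u|^\gamma,\qquad p(u)\ge\tfrac12\lambda|u|^\gamma\qquad(u\in\mathcal D).\tag{6}$$
From $F(\widehat u)\le F(0)$ deduce that, on $\mathcal G$,
$$\lambda|\widehat u|^\gamma\le2|\xi|^2.\tag{7}$$

*Upper bound in (2).* Work on $\mathcal G$. Suppose some $w\ne0$ is orthogonal to $v_1,\dots,v_j$ and satisfies $|w_{\widehat T^c}|\le c_1|w|$. If $N>j$, such a vector exists, and can even be supported on $\widehat T$. Rescale $w$ as in the Lemma. Then $\widehat u\pm w\in\mathcal D$, and concavity of $\psi$ gives
$$p(\widehat u+w)+p(\widehat u-w)-2p(\widehat u)\le-g,\qquad\text{where } g=c_1\lambda|w|^\gamma.\tag{8}$$
The same second difference of $F$ is nonnegative, so $2s_{j+1}^2|w|^2\ge2|Rw|^2\ge g$. Solving for $|w|$ shows that, for each $i$,
$$s_i^2|w|^2\ge g/4\quad\text{implies}\quad g\ge c_1^2\delta_i^2/4.\tag{9}$$
Take $i=j+1$, and use $|w|\le\sqrt m|\widehat u|$ together with (7), to get $\delta_{j+1}\lesssim|\xi|$. Outside $\mathcal G$, the bound $|Z|>bh\ge\delta_{j+1}$ holds anyway. Conclude that, for a constant $c_2>0$,
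$$|Z|<c_2\delta_{j+1}\ \text{ implies }\ N\le j\ \text{ and }\ |w_{\widehat T^c}|\ge c_1|w|\ \text{ for all }w\perp v_1,\dots,v_j.\tag{10}$$
The gaussian tail of $|Z|$ gives the upper bound in (2).

*Upper bound in (1).* For $|T|=j$, let $E_T$ be the $j$-dimensional space of vectors $(s_iv_i'u)_{i\le m}$ with $u$ supported on $T$. Let $\mathcal Q=\prod_i[-L\delta_i,L\delta_i]$. By (4), the event $N\le j$ forces $\xi\in E_T+\mathcal Q$ for some such $T$.

Let the rows of $\Pi$ be an orthonormal basis of $E_T^\perp$, and put $\Delta=\mathrm{diag}(\delta_i)$. The set $\Pi\mathcal Q$ lies in the image of the unit ball under $dL\,\Pi\Delta$. The singular values of $\Pi\Delta$ are at most $\delta_m,\dots,\delta_{j+1}$, respectively. Enclose this ellipsoid in a box to get
$$\mathbb P\{\xi\in E_T+\mathcal Q\}\le\prod_{i>j}\min(1,dL\delta_i),$$
and sum over $T$.

*Lower bound in (2).* Each $E_T^\perp$ contains a nonrandom unit vector $a_T$ supported on the first $j+1$ coordinates. Therefore
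$$N\le j\quad\text{implies}\quad\min_{|T|=j}|a_T'\xi|\le dL\delta_{j+1}.\tag{11}$$
Put $t=\max(1,2^{m+2}dL\delta_{j+1})$. Under the centered gaussian law with covariance $t^2I$, the union of slabs in (11) has probability at most $1/4$, and so does $\{|\xi|^2>4mt^2\}$. Outside the latter set, the standard normal density is at least $e^{-2mt^2}$ times the density of that law. Hence $\mathbb P\{N>j\}\ge\frac12e^{-2mt^2}$.

*Lower bound in (1).* Several supports may be nearly tied, so the argument avoids naming the winning one. For $j\le i\le m$, let $F_i$ be $F$ with the squares numbered $j+1,\dots,i$ deleted. Thus $F_j=F$. Let $f_i$ be the minimum of $F_i$ over $\mathcal D$, attained at a measurably chosen point $u_i$. With $c_3=c_1/(8m)$, define
$$\mathcal E_m=\{|\zeta|\le1,\ |\xi_l|\le1\text{ for }l\le j\},$$
$$\mathcal E_{i-1}=\mathcal E_i\cap\{|\xi_i-s_iv_i'u_i|\le c_3\min(1,\delta_i)\},\qquad i=m,\dots,j+1.$$
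Neither $u_i$ nor $\mathcal E_i$ depends on $\xi_{j+1},\dots,\xi_i$. By (5), the bounds (6) are valid on $\mathcal E_m$.

First show, by downward induction on $i>j$, that $|u_i|\lesssim1/s_j$ on $\mathcal E_i$. For $j=0$ this means $u_i=0$. Set
$$z=\sum_{l\le j}(\xi_l/s_l)v_l+\sum_{l>i}(v_l'u_l)v_l.$$
The induction hypothesis, which is vacuous for $i=m$, gives $|z|\lesssim1/s_j\le h$. So $z\in\mathcal D$ if $c$ is small. The residual $\xi_l-s_lv_l'z$ vanishes for $l\le j$, and is at most $c_3\delta_l$ in absolute value for $l>i$. Use the inequality
$$e^2-(e-x)^2\le2|e|^{2-\gamma}|x|^\gamma,\tag{12}$$
which follows by separating the cases $|x|\le|e|$ and $|x|>|e|$. Because $\delta_l^{2-\gamma}s_l^\gamma=\lambda$, the comparison $F_i(u_i)\le F_i(z)$, together with (3) and (6), yields
$$\tfrac12\lambda|u_i|^\gamma\le p(u_i)\le L\lambda|z|^\gamma+2mc_3\lambda\big(|u_i|^\gamma+|z|^\gamma\big).$$
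Thus $|u_i|^\gamma\le(4L+1)|z|^\gamma$, which completes the induction.

It follows that $|s_iv_i'u_i|\lesssim1$ on $\mathcal E_i$. The interval prescribed for $\xi_i$ therefore has a bounded center, and independence gives
$$\mathbb P(\mathcal E_j)\gtrsim\prod_{i>j}\min(1,\delta_i).$$
Also $|Z|\lesssim1$ on $\mathcal E_j$, while $b\tau\ge\tau/h\gtrsim1/c$. Hence $\mathcal E_j\subset\mathcal G$ if $c$ is small.

It remains to check that $N\le j$ on $\mathcal E_j$. On this event $f_{i-1}\le F_{i-1}(u_i)\le f_i+c_3^2\delta_i^2$. The $\delta_i$ increase, so
$$F(\widehat u)\le f_i+mc_3^2\delta_i^2\qquad\text{for every }i>j.\tag{13}$$
Suppose $N>j$, and take $w$ and $g$ as in (8). Let $i$ be the largest index with $s_i^2|w|^2\ge g/4$. It was shown above that $j+1$ qualifies, so $i>j$. Because $w\perp v_1,\dots,v_j$, the second difference along $w$ of the quadratic part of $F_i$ is at most $2s_{i+1}^2|w|^2<g/2$. By (8) and (9),
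$$f_i\le\tfrac12\big[F_i(\widehat u+w)+F_i(\widehat u-w)\big]\le F_i(\widehat u)-g/4\le F(\widehat u)-c_1^2\delta_i^2/16.$$
This contradicts (13), because $mc_3^2\le c_1^2/64$. □

## 3. INTERMEDIATE WEIGHTS

From now on the errors need not be gaussian. Keep the notation $q_i$, $v_i$, $Z$ of the preceding proof. Under (B), the Lindeberg theorem gives $Z\rightsquigarrow(\bar\xi,\bar\zeta)$, a standard normal vector.

**Theorem 2.** *Assume (B) and $\lambda_n\ll b_n^2$. Fix $0\le r\le m$. Then $\mathbb P\{N=r\}\to1$ if and only if*
$$s_{r+1}^\gamma\ll\lambda_n\ll s_r^\gamma.\tag{14}$$
*If (14) holds with $r\ge1$, the following statements are also true.*

(i) *The sequence $s_r|\widehat\beta_n^z|$ is bounded away from zero and infinity in probability, and $\big|R\widehat\beta_n^z-\sum_{i\le r}q_iq_i'Y\big|=o_p(1)$.*

(ii) *With probability tending to one, for each $i\le r$ the $i$th singular value of the column submatrix $R_{\widehat T}$ lies between $c_1s_i/2$ and $s_i$.*

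(iii) *Suppose $v_i\to\bar v_i$ and $s_r/s_i\to\omega_i$ for $i\le r$. Then, jointly with $Z$,*
$$s_r\widehat\beta_n^z\rightsquigarrow\arg\min\{\rho_\gamma(w):\ \bar v_i'w=\omega_i\bar\xi_i,\ i\le r\},$$
*provided this minimizer is almost surely unique.*

> **Remark.** By (i), the estimator fits the noise as regression on $r$ principal components would, but it uses $r$ of the original covariates. By (ii), the corresponding columns of $R$ have the largest possible volume up to a constant factor. Such subsets are the goal of rank-revealing factorizations (Gu and Eisenstat 1996).

*Proof.* The assumptions give $h\to0$, $\mathbb P(\mathcal G)\to1$ and $\widehat u=o_p(1)$. Condition (14) says that $\delta_r\to0$ if $r\ge1$, and that $\delta_{r+1}\to\infty$ if $r<m$. By passing to subsequences, assume that the unit vectors $a_T$ converge.

If $\delta_{r+1}\to\infty$, then (10) gives $\mathbb P\{N>r\}\to0$. If $\delta_r\to0$, then (11) gives $\mathbb P\{N<r\}\to0$. Conversely, if $\delta_r\ge\eta>0$ along a subsequence, then $\mathbb P\{N<r\}\ge\mathbb P\{|Z|<c_2\eta\}$, which has a positive limit. If $\delta_{r+1}$ is bounded along a subsequence, then (11) keeps $\mathbb P\{N>r\}$ away from zero. Indeed, the complement of finitely many closed slabs of bounded width is a nonempty open set. This proves the equivalence.

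Now assume (14) with $r\ge1$. For an $m\times r$ matrix $V$ with orthonormal columns, define
$$\Phi(V,y)=\min\{\rho_\gamma(w):V'w=y\}.$$
Comparison with $Vy$ shows that each minimizer has $|w|\lesssim|y|$. The function $\Phi$ is continuous, because $w+\widetilde V(\widetilde y-\widetilde V'w)$ is feasible for any nearby pair $(\widetilde V,\widetilde y)$.

Put $V_n=(v_1,\dots,v_r)$ and $y_n=(s_r\xi_i/s_i)_{i\le r}$, and let $s_rz$ attain $\Phi(V_n,y_n)$. The residuals $\xi_i-s_iv_i'z$ vanish for $i\le r$ and are $O_p(1)$ for $i>r$. Apply (12) to $F(\widehat u)\le F(z)$:
$$p(\widehat u)\le p(z)+O_p(s_{r+1}^\gamma)|\widehat u-z|^\gamma\le p(z)+o_p(\lambda_n)\big[\rho_\gamma(\widehat u)+\rho_\gamma(z)\big].$$
Both $\widehat u$ and $z$ are $o_p(1)$, so (6) gives $p=\lambda_n\rho_\gamma[1+o_p(1)]$ at both points. Together with (4), this yields
$$\rho_\gamma(s_r\widehat u)\le\Phi(V_n,y_n)+o_p(1),\qquad V_n'(s_r\widehat u)=y_n+o(1).\tag{15}$$
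Thus $s_r\widehat u$ is tight, and $s_r|\widehat u|\ge|\xi_r|-o(1)$. The coordinate $s_iv_i'\widehat u$ of $R\widehat u$ equals $\xi_i+o(1)$ for $i\le r$, and is $O_p(s_{r+1}/s_r)=o_p(1)$ for $i>r$. Since $q_i'Y=\xi_i$, part (i) follows. By (15), every weak limit point of $(s_r\widehat u,Z)$ solves the minimization problem in (iii), which proves that part.

For (ii), work on the event where $N=r$ and $|Z|<c_2\delta_{r+1}$; the case $r=m$ is trivial. Let $x$ be supported on $\widehat T$, and put $w=x-V_nV_n'x$. Outside $\widehat T$ the vector $w$ agrees with $-V_nV_n'x$, so (10) gives $c_1|w|\le|V_n'x|$. Hence $|V_n'x|\ge c_1|x|/2$. The vectors $x$ that are also orthogonal to $v_{i+1},\dots,v_r$ form a space of dimension at least $i$. On that space,
$$|Rx|\ge s_i|V_n'x|\ge c_1s_i|x|/2.$$
The min-max principle gives the lower bound. The upper bound holds for every submatrix. □

At a transition, where $\lambda_n\asymp s_r^\gamma$, bounds (7) and (4) show that $s_r\widehat\beta_n^z$ is $O_p(1)$ but not $o_p(1)$. So the rate is $s_r$ there as well.

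The nonzero coefficients inherit their behavior from $\widehat\beta_n^z$. Let $A_n=X_*'X_*/n$, and suppose $A_n^{-1}$ is bounded. Under (5) and on $\mathcal G$, the coordinates of $\widehat\beta_n^*$ are at least $\beta_{\min}/2$ in absolute value. The first-order condition in $\theta$ then gives
$$\widehat\beta_n^*-\beta^*=n^{-1/2}A_n^{-1/2}\zeta-M\widehat\beta_n^z+O(\lambda_n/n).\tag{16}$$

## 4. NEARLY SINGULAR DESIGN

In the model of Knight and Fu, $a_n(C_n-C)\to D$, where $C$ is singular and $D$ is positive definite on the null space of $C$. In addition, $1\ll a_n\ll n$ and $n^{-1}a_n\max_i|x_i|^2\to0$. The matrix $tC+D$ is positive definite for large $t$, so $b_n^2\asymp n/a_n$ and (B) holds.

Let $A$ and $B$ be the limits of $A_n$ and $B_n=X_*'X_z/n$. Since $C$ is positive semidefinite, $B=AM_0$ for some matrix $M_0$. Therefore
$$M=M_0+A_n^{-1}(B_n-A_nM_0)=M_0+O(a_n)O(1/a_n),$$
and (A) holds too.

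When $A$ is nonsingular, let $\Sigma$ be its Schur complement in $C$, which has rank $r=\mathrm{rank}(C)-k$. Radchenko's example has $r=0$, and this is why its threshold drops. For $r\ge1$ there is an additional range of weights, in which the $\sqrt n$-rate is restored while $r$ zeros are still missed.

**Theorem 3.** *In the model above, suppose $A$ is nonsingular, $r\ge1$, and no two nonzero columns of $\Sigma$ agree up to sign. Let*
$$(n/a_n)^{\gamma/2}\ll\lambda_n\ll\min(n^{\gamma/2},\,n/a_n).$$
*Then $\widehat\beta_n$ has exactly $\mathrm{rank}(C)$ nonzero elements with probability tending to one, and*
$$n^{1/2}(\widehat\beta_n-\beta)\rightsquigarrow\big(W,\ A^{-1}[Z^*-BW]\big),\qquad W=\arg\min\{\rho_\gamma(w):\Sigma w=U\}.$$
*Here $U$ and $Z^*$ are independent centered gaussian vectors with covariances $\Sigma$ and $A$.*

> **Remark.** This range of weights is never empty, and the limit does not depend on the weights.

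*Proof.* Because $R'R/n=\Sigma+O(1/a_n)$, the $s_i$ are of order $n^{1/2}$ for $i\le r$ and of order $b_n$ for $i>r$. Thus (14) holds. Along a subsequence, $v_1,\dots,v_r$ converge to eigenvectors $\bar v_i$ of $\Sigma$ with eigenvalues $\mu_i>0$. After rescaling, the constraints in Theorem 2(iii) read $\mu_i^{1/2}\bar v_i'w=\bar\xi_i$. They are equivalent to $\Sigma w=U$, with $U=\sum_{i\le r}\mu_i^{1/2}\bar\xi_i\bar v_i$. In view of (16), only the uniqueness of $W$ needs proof.

By strict concavity, the columns of $\Sigma$ used by a minimizer are linearly independent. Almost surely they form a basis of the range of $\Sigma$. The cost of a basis is $\sum_a|\ell_a(U)|^\gamma$, where $\{\ell_a\}$ is the dual basis. If two bases tie with positive probability, then by analyticity their costs agree on an open set where none of the forms vanishes.

On such a set, the functions $|\ell_a|^\gamma$ of pairwise nonproportional forms are linearly independent. Indeed, along a generic line they are nonzero multiples of $(1+\kappa_at)^\gamma$ with distinct $\kappa_a$, and the Taylor coefficients give a Vandermonde system. So the two dual bases agree up to order and signs. The same is then true of the bases, which must coincide by the assumption on $\Sigma$. □

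The next theorem drops the two-scale structure of the Knight–Fu model. Write $\widehat\beta_n(\lambda)$ for the estimator with weight $\lambda$.

**Theorem 4.**

(i) *Assume (B), and let $C_n$ and $A_n^{-1}$ be bounded. If $\lambda_n=\lambda_0\min(n^{\gamma/2},b_n^2)$ with a small enough $\lambda_0>0$, which may depend on $\beta_{\min}$, then*
$$\min(n^{1/2},b_n^{2/\gamma})\,(\widehat\beta_n-\beta)=O_p(1).$$

(ii) *Let $t_n\to\infty$ and $t_n^{2/\gamma}\ll\nu_n\le n^{1/2}$. Take $\beta=(0,0,0,1,1)'$. There are designs satisfying the assumptions of (i), with standardized columns and $b_n\asymp t_n$, for which*
$$\nu_n\inf_{\lambda>0}|\widehat\beta_n(\lambda)-\beta|\to\infty\quad\text{in probability.}$$

> **Remark.** A lower bound of order $n^{\gamma/2-1}$ on the smallest eigenvalue of $C_n$ thus guarantees that the $\sqrt n$-rate can be restored. No bound of smaller order does, even with data-dependent weights. For fixed $d$, conditions (A3) of Huang, Horowitz and Ma require this eigenvalue to be $\gg n^{-(1-\gamma)/(4-2\gamma)}$. At $\gamma=1/2$ the two orders are $n^{-3/4}$ and $n^{-1/6}$.

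*Proof.* In (i), inequality (5) holds for small $\lambda_0$ and large $n$, and $\mathbb P(\mathcal G)\to1$. Bound (7) gives $\widehat\beta_n^z=O_p(\lambda_n^{-1/\gamma})$, and (16) handles $\widehat\beta_n^*$.

For (ii), write $t=t_n$ and choose $\mu=\mu_n$ with $t^{2/\gamma}\ll\mu\ll\nu_n$. Take centered orthonormal vectors $q_1,\dots,q_5\in\mathbb R^n$ whose entries tend to zero uniformly. Let the five columns of $X$ be
$$\sqrt{n-\mu^2/2}\;q_1\pm\frac{\mu}{\sqrt2}\,q_2,\qquad tq_3+\sqrt{(n-t^2)/2}\,(q_4+q_5),\qquad \sqrt n\,q_4,\qquad \sqrt n\,q_5.$$
Then $A_n=I$, condition (A) holds with $K=1$, and $(s_1,s_2,s_3)=(\sqrt{2n-\mu^2},\mu,t)$. Also $b_n^2=n-\sqrt{n(n-t^2)}\in[t^2/2,t^2]$, and (B) holds.

The vector $w=(0,0,w_3,-1,-1)'$, with $w_3=\sqrt{2n/(n-t^2)}\to\sqrt2$, satisfies $Xw=w_3tq_3$. Fix $J>0$ and work on the event $|\xi_3|\le t/4$, whose probability tends to one. Suppose that for some $\lambda$ a minimizer $\alpha$ satisfies $|\alpha-\beta|\le J/\nu_n$. For large $n$, moving from $\alpha$ to $\alpha+w$ increases the sum of squares by at most $4t^2$. It changes $\rho_\gamma$ by $2^{\gamma/2}-2+o(1)\le-1/2$, uniformly over such $\alpha$. Hence $\lambda\le8t^2$, and (4) gives
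$$|\xi_2|\le L(8t^2/\mu^\gamma)^{1/(2-\gamma)}+J\mu/\nu_n.$$
The right side is nonrandom and tends to zero, so this event has vanishing probability. □

The restriction $\gamma<1$ cannot be dropped from Theorem 2. Take $\gamma=1$ and $\beta=(0,1)'$ in Radchenko's design, where $C_n$ has unit diagonal and correlation $M=1-c_0/a_n$. Near zero, $p(u)=\lambda_n(|u|-Mu)$, so the penalty on positive $u$ nearly cancels. Minimizing $F$ directly gives $\mathbb P\{N=1\}\to1/2$ throughout the range $s_1\ll\lambda_n\ll\min(a_ns_1,s_1^2)$.

**Example.** Return to $\gamma<1$. Take three standardized irrelevant covariates with pairwise correlations $-\frac12+\frac1{2a_n}$, so that their sum is nearly zero. Let them be orthogonal to one standardized relevant covariate, and assume the Knight–Fu conditions with $a_n\ll n^{1-\gamma/2}$. Then $s_1=s_2\asymp n^{1/2}$ and $s_3=(n/a_n)^{1/2}$. With probability tending to one,
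$$N=\begin{cases}3,&\lambda_n\ll(n/a_n)^{\gamma/2},\\ 2,&(n/a_n)^{\gamma/2}\ll\lambda_n\ll n^{\gamma/2},\\ 0,&n^{\gamma/2}\ll\lambda_n\ll n/a_n.\end{cases}$$

In the middle range Theorem 3 applies. The solutions of $\Sigma w=U$ can be written as $(G_l-t)_{l\le3}$, $t\in\mathbb R$, where the $G_l$ are independent centered gaussian variables with variance $2/3$. For three points, $\sum_l|G_l-t|^\gamma$ is smallest at the median. Therefore
$$n^{1/2}\widehat\beta_n^z\rightsquigarrow\big(G_l-\mathrm{median}(G_1,G_2,G_3)\big)_{l\le3}.$$
The limit is not gaussian. Exactly one zero is found, its position is uniformly distributed, and finding it raises the rate from $(n/a_n)^{1/2}$ to $n^{1/2}$. For gaussian errors, Theorem 1 adds that the probabilities of finding at least two zeros and of finding all three have exact orders $\delta$ and $\delta^2$, where $\delta=(\lambda_nn^{-\gamma/2})^{1/(2-\gamma)}$.
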